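\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NK}{\mathcal{N}_K}
\newcommand{\pf}{\noindent\textbf{Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Multiplier Existence and Linear Convergence of the Proximal Augmented Lagrangian Method for Subanalytic Conic Programs with Generic Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the proximal augmented Lagrangian method (PALM) for non-convex conic programs, started from an arbitrary primal-dual point and run without multiplier safeguards. The subproblems are solved to approximate stationarity by any descent method, and the penalty parameter is increased when the residual does not fall by a fixed factor. The data are $\mathcal{C}^2$ and subanalytic. The constraints are fixed and may be arbitrarily degenerate. For almost every linear perturbation of the objective, we prove that every bounded and asymptotically feasible primal sequence converges, and that the dual sequence converges if and only if the primal limit has a Lagrange multiplier. If it has one and the constraint set is $\mathcal{C}^2$-cone reducible, then the penalty parameter is eventually constant, the residual converges Q-linearly, and the iterates converge R-linearly. No constraint qualification, second-order condition or calmness property is assumed. The results also hold for the classical method of multipliers. Examples show that neither the perturbation nor cone reducibility can be dropped.

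\vskip 12pt \noindent \textbf{Key words}: proximal augmented Lagrangian method, conic programming, degenerate constraints, bounded penalty parameter, generic properties, linear convergence.

\vskip 12pt \noindent \textbf{MSC 2020}: 90C30, 90C26, 65K05, 32B20
\end{abstract}

\section{Introduction}

Given Euclidean spaces $X$ and $H$, we consider the family of problems
\begin{align}\label{P}
\min_{x\in X}\ f_v(x):=f(x)-\langle v,x\rangle\quad\mbox{s.t.}\ g(x)\in K,
\end{align}
where $f:X\to\R$ and $g:X\to H$ are twice continuously differentiable and $K\subseteq H$ is non-empty, closed and convex. The parameter $v\in X$ changes the objective only. Any degeneracy of the constraints is therefore shared by all members of the family.

The augmented Lagrangian of (\ref{P}) is
\begin{align}\label{AL}
\mathcal{L}_v(x,\lambda,c)&:=f_v(x)+\frac c2\dist^2\big(g(x)+c^{-1}\lambda,K\big)-\frac1{2c}\|\lambda\|^2\nonumber\\
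&\phantom{:}=\min_{y\in K}\Big\{f_v(x)+\langle\lambda,g(x)-y\rangle+\frac c2\|g(x)-y\|^2\Big\}.
\end{align}
From $(x^k,\lambda^k,c_k)$, the proximal augmented Lagrangian method (PALM) computes an approximate stationary point $x^{k+1}$ of
\begin{align}\label{sub}
\varphi_k(x):=\mathcal{L}_v(x,\lambda^k,c_k)+\frac{\theta}{2c_k}\|x-x^k\|^2
\end{align}
and then sets
\begin{align}\label{update}
y^{k+1}=\Pi_K\big(g(x^{k+1})+c_k^{-1}\lambda^k\big),\qquad u^{k+1}=g(x^{k+1})-y^{k+1},\qquad \lambda^{k+1}=\lambda^k+c_ku^{k+1}.
\end{align}
The choice $\theta=1$ gives the method of Rockafellar \cite{R76}. The choice $\theta=0$ gives the augmented Lagrangian method (ALM) of Hestenes \cite{H69} and Powell \cite{P69}. For convex programs the basic convergence question has a complete answer: from any starting point, PALM converges if a Karush--Kuhn--Tucker (KKT) pair exists, and its iterates are unbounded otherwise \cite{R76}.

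For non-convex problems the theory has a local and a global part. The local part begins with linear convergence under linear independence of the active gradients, strict complementarity and the second-order sufficient condition (SOSC) \cite{B82}. Fern\'andez and Solodov \cite{FS12} showed that SOSC is enough for nonlinear programs, and for equality constraints it can be relaxed to noncriticality \cite{IKS15}. Non-polyhedral problems were treated in \cite{SSZ08,KS19} with unique multipliers, and in \cite{WD,HS} with non-unique multipliers under calmness assumptions. For PALM, Izmailov and Solodov \cite{IS22} handled nonlinear programs under SOSC. Zhang and Zhang \cite{ZZ}, whose work is our starting point, proved Q-linear convergence for $\mathcal{C}^2$-cone reducible sets under SOSC and calmness of the multiplier mapping. Their theorem starts the method near a KKT pair, takes $c_k$ above an unknown threshold, and requires each step to be bounded by a multiple of the residual.

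The global part mostly concerns cluster points of safeguarded methods, which replace $\lambda^k$ by an element of a bounded set \cite{ABMS07}. Recent contributions include bounded dual subsequences under a Polyak--{\L}ojasiewicz constraint qualification \cite{KK26} and elastic safeguards \cite{BDM26}. Boundedness of the penalty parameter is proved in \cite{ABMS07,BFM12,KS19} under SOSC and conditions that make the multiplier unique. Safeguarding can change the behavior of the method \cite{KS17}, so these results do not transfer to (\ref{update}).

This leaves open what the unmodified method does on a degenerate problem when it is started far from a solution. The classical genericity theorem of Spingarn and Rockafellar \cite{SR79} does not help, since it perturbs the constraints and so removes the degeneracy. Drusvyatskiy, Ioffe and Lewis \cite{DIL16} showed that a semi-algebraic problem with a generically tilted objective has finitely many critical points, each on an active manifold. That result concerns the feasible set and not its description by $g$ and $K$, on which the method depends. Their results on multipliers perturb $g$ as well.

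We prove a non-convex counterpart of Rockafellar's theorem. Let the data be subanalytic, and let the penalty parameter follow the usual residual test. For almost every $v$, every run in which $\{x^k\}$ is bounded and $\dist(g(x^k),K)\to0$ has a primal limit $\bar x$, and one of two things happens.
\begin{itemize}
\item The point $\bar x$ has no Lagrange multiplier. Then $\|\lambda^k\|\to\infty$ and $c_k\to\infty$. This cannot happen if the constraints satisfy a local error bound at $\bar x$.
\item The point $\bar x$ has a Lagrange multiplier. Then $\{\lambda^k\}$ converges to one. If $K$ is $\mathcal{C}^2$-cone reducible, then $c_k$ is eventually constant and the convergence is linear.
\end{itemize}
Thus, for such runs in nonlinear, second-order cone and semidefinite programming, existence of a multiplier at the limit is necessary and sufficient for linear convergence of the primal-dual sequence. To our knowledge this is new even for polynomial equality constraints. The two conditions on the run hold automatically if $f$ grows at least quadratically and a feasible point is used as a fallback start for the subproblems.

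The main difficulty is that nothing bounds the multipliers in advance, whereas the local theory applies only to bounded ones. We prove two estimates that hold near a generic stationary point for multipliers of every size. The first is an error bound whose constant is polynomial in $\|\lambda\|$. The second forces $\|\lambda^k\|$ to grow more slowly than any power of $c_k$. An unbounded penalty parameter would therefore overtake the constant in the error bound, and the residual test would then stop increasing it.

Section 2 collects the preliminaries. Section 3 proves the generic estimates for the KKT system. Section 4 contains the algorithm, the convergence theorem and the examples, and Section 5 concludes.

\section{Notations and preliminaries}

We write $\mathcal{J}g(x)$ for the derivative of $g$ and $\nabla g(x)$ for its adjoint. The projection onto $K$ is $\Pi_K$, and the normal cone to $K$ at $y\in K$ is
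\[
\NK(y):=\{\lambda\in H\mid\langle\lambda,y'-y\rangle\le0\ \mbox{for all}\ y'\in K\}.
\]
The feasible set is $F:=g^{-1}(K)$. The terms ``null'' and ``almost every'' refer to Lebesgue measure on $X$. The letter $C$ denotes a positive constant that may change from line to line. The following assumption is in force throughout.

\begin{assumption}\label{A}
The mappings $f$ and $g$ are twice continuously differentiable and have subanalytic graphs. The set $K$ is non-empty, closed, convex and subanalytic.
\end{assumption}

It covers real analytic data, semi-algebraic $\mathcal{C}^2$ data, and all semi-algebraic closed convex sets. The next property is used only for the rate of convergence.

\begin{definition}[\cite{BS00}]
The set $K$ is $\mathcal{C}^2$-cone reducible at $\bar y\in K$ if there are a neighborhood $U$ of $\bar y$, a pointed closed convex cone $K_0$ in a Euclidean space, and a $\mathcal{C}^2$ mapping $\Theta$ from $U$ into that space, such that $\Theta(\bar y)=0$, $\mathcal{J}\Theta(\bar y)$ is onto, and $K\cap U=\Theta^{-1}(K_0)$.
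\end{definition}

Polyhedra, second-order cones, semidefinite cones and their products have this property at every point.

\subsection{Exact and approximate optimality conditions}

Let $L_v(x,\lambda):=f_v(x)+\langle\lambda,g(x)\rangle$. For $\bar x\in F$, the set of Lagrange multipliers is
\[
\Lambda_v(\bar x):=\{\lambda\in\NK(g(\bar x))\mid\nabla_xL_v(\bar x,\lambda)=0\},
\]
and $\bar x$ is \emph{stationary} for $v$ if this set is non-empty. We call $(x,y,\lambda)\in X\times K\times H$ a \emph{normal triple} if $\lambda\in\NK(y)$. For such a triple we always write
\begin{align}\label{res}
u:=g(x)-y,\qquad r_v=r_v(x,y,\lambda):=\|\nabla_xL_v(x,\lambda)\|+\|u\|.
\end{align}

Suppose that a normal triple depends on a parameter in an open interval, and that $x$ and $y$ are differentiable. For a fixed value of the parameter, the linear function $\langle\lambda,\cdot\rangle$ attains its maximum over $K$ at $y$. Hence
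\begin{align}\label{key}
\langle\lambda,\dot y\rangle=0,\qquad\mbox{that is,}\qquad\langle\lambda,\dot u\rangle=\langle\nabla g(x)\lambda,\dot x\rangle.
\end{align}
This identity requires no regularity or boundedness of $\lambda$.

The next notion is a variant of the complementary approximate KKT condition of Andreani, Mart\'inez and Svaiter \cite{AMS10}, who used a {\L}ojasiewicz inequality to verify their condition for a safeguarded ALM.

\begin{definition}
The set $W_v$ consists of the points $\bar x$ for which there are normal triples $(x^j,y^j,\lambda^j)$ with $x^j\to\bar x$, $r_v(x^j,y^j,\lambda^j)\to0$ and $\|\lambda^j\|\|u^j\|\to0$.
\end{definition}

Every stationary point belongs to $W_v$, and $W_v\subseteq F$.

\subsection{Subanalytic sets and Puiseux expansions}

We call a set \emph{definable} if it is globally subanalytic, and a mapping definable if its graph is. We use the following standard facts; see \cite{vdDM96}.
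\begin{itemize}
\item[(D1)] Semi-algebraic sets and bounded subanalytic sets are definable. So is every set described from definable sets by finitely many logical connectives and quantifiers over real variables. A definable subset of $\R$ is a finite union of points and intervals.
\item[(D2)] A definable set with empty interior is nowhere dense and null. A definable mapping on a non-empty open set is $\mathcal{C}^2$ on some open ball.
\item[(D3)] A set-valued mapping with definable graph and non-empty values has a definable selection.
\end{itemize}
Under Assumption \ref{A}, the restrictions of $f$, $g$, their derivatives and $\NK$ to any ball are definable. Whenever we use (D1)--(D3), the variables $x$ and $y$ range over bounded sets, while $v$ and $\lambda$ may be unbounded.

We also need the Puiseux theorem with parameters, due to Paw{\l}ucki \cite{Paw84}, in the following form.

\begin{theorem}\label{puiseux}
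Let $\Omega$ be an open ball in a Euclidean space, and let $h(\sigma,t)$ be a bounded definable vector-valued mapping on $\Omega\times(0,1)$. Then there are an open ball $\Omega'\subseteq\Omega$ and $t_0>0$ such that, on $\Omega'\times(0,t_0)$, either $h=0$ or
\[
h(\sigma,t)=t^q\,\tilde h(\sigma,t^{1/m}).
\]
Here $q\ge0$ is rational, $m$ is a positive integer, and $\tilde h$ is analytic and nowhere zero on a neighborhood of $\overline{\Omega'}\times[0,t_0^{1/m}]$.
\end{theorem}

In both cases $h$ is continuously differentiable on $\Omega'\times(0,t_0)$, and there
\begin{align}\label{Pu1}
\|\partial_\sigma h(\sigma,t)\|\le C\|h(\sigma,t)\|.
\end{align}
If there is no parameter $\sigma$, then $t\dot h(t)\to0$ as $t\downarrow0$. If in addition $h(t)\to0$, then
\begin{align}\label{Pu2}
t\dot h(t)=q\,h(t)+o(1)\|h(t)\|\quad\mbox{for some}\ q>0.
\end{align}

\section{Generic estimates for the KKT system}

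We first show that the objective generically separates the points of $W_v$, whether or not they have multipliers.

\begin{proposition}\label{finite}
For almost every $v$, the function $f_v$ is injective on $W_v$, and every bounded subset of $W_v$ is finite.
\end{proposition}
\pf It suffices to work in a fixed open ball $B\subset X$, since countably many nested balls cover $X$. The set $\mathcal{W}:=\{(v,x)\mid x\in W_v\cap B\}$ is definable. We claim that every definable $\mathcal{C}^1$ curve $\sigma\mapsto(v(\sigma),p(\sigma))\in\mathcal{W}$ on an open interval satisfies
\begin{align}\label{chain}
\langle\nabla f_{v(\sigma)}(p(\sigma)),\dot p(\sigma)\rangle=0.
\end{align}

Suppose that the left-hand side is nowhere zero on some subinterval. For $\sigma$ in that subinterval and $t\in(0,1)$, use (D3) to choose a normal triple $(x,y,\lambda)(\sigma,t)$ with
\[
\|x-p(\sigma)\|+r_{v(\sigma)}(x,y,\lambda)+\|\lambda\|\|u\|\le t.
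\]
Apply (\ref{Pu1}) to $x-p$ and then to $u$. On a smaller interval and for small $t$, the mappings $x$, $u$ and $y=g(x)-u$ are $\mathcal{C}^1$, with $\|\partial_\sigma x-\dot p\|\le Ct$ and $\|\partial_\sigma u\|\le C\|u\|$. By (\ref{key}),
\[
|\langle\nabla g(x)\lambda,\partial_\sigma x\rangle|=|\langle\lambda,\partial_\sigma u\rangle|\le C\|\lambda\|\|u\|\le Ct.
\]
As $t\downarrow0$ we have $\nabla g(x)\lambda\to-\nabla f_{v(\sigma)}(p(\sigma))$. Thus (\ref{chain}) holds on the smaller interval, a contradiction.

Now fix $v$. If the definable set $f_v(W_v\cap B)$ were infinite, it would contain an interval. By (D2) and (D3) there would be a definable $\mathcal{C}^1$ curve $p(\sigma)\in W_v\cap B$ with $f_v(p(\sigma))=\sigma$, contrary to (\ref{chain}). So $f_v$ takes finitely many values on $W_v\cap B$.

It remains to prove injectivity. The set of $v$ for which $f_v$ is not injective on $W_v\cap B$ is definable. If it is not null, then on some open ball there are definable $\mathcal{C}^1$ selections $p_1(v)\ne p_2(v)$ of $W_v\cap B$ with $f_v(p_1(v))=f_v(p_2(v))$. Applying (\ref{chain}) along line segments shows that the gradient of $v\mapsto f_v(p_i(v))$ is $-p_i(v)$. Hence $p_1=p_2$, a contradiction. \eop

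The change in $\|\lambda^k\|$ during one iteration is governed by $\langle\lambda,u\rangle$. The following bound on this quantity holds for every $v$.

\begin{proposition}\label{weak}
Let $v\in X$, let $B\subset X$ be a ball, and let $\varepsilon>0$. There is $\rho>0$ such that every normal triple with $x\in B$ and $r_v\le\rho$ satisfies
\begin{align}\label{weakineq}
\langle\lambda,u\rangle\le\varepsilon\,(1+\|\lambda\|\|u\|).
\end{align}
\end{proposition}
\pf Otherwise there is a definable curve of normal triples, indexed by $t\in(0,1)$, with $x\in B$ and $r_v\le t$, along which (\ref{weakineq}) fails. On this curve $\nabla g(x)\lambda$ is bounded, $t\dot x\to0$ and $u\to0$. By (\ref{key}) and (\ref{Pu2}), for some $q>0$,
\[
q\langle\lambda,u\rangle+o(1)\|\lambda\|\|u\|=\langle\nabla g(x)\lambda,t\dot x\rangle\to0.
\]
So (\ref{weakineq}) holds for small $t$, a contradiction. \eop

Near a generic stationary point much more is true. For $p\in F$ define the convex cone $Q(p):=\nabla g(p)\NK(g(p))$. The point of the next result is that part (b) places no restriction on the size of $\lambda$.

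\begin{proposition}\label{generic}
For almost every $v$, every stationary point $\bar x$ of (\ref{P}) has the following properties.
\begin{itemize}
\item[(a)] There is $\eta>0$ such that every $w\in\operatorname{span}Q(\bar x)$ with $\|w\|\le\eta$ equals $\nabla_xL_v(\bar x,\mu)$ for some $\mu\in\NK(g(\bar x))$ with $\|\mu\|\le1/\eta$.
\item[(b)] For every $\varepsilon>0$ there is $\kappa>0$ such that every normal triple with $\|x-\bar x\|+r_v\le1/\kappa$ satisfies
\begin{align}
\|x-\bar x\|&\le\kappa\,(1+\|\lambda\|)^2\,r_v(x,y,\lambda),\label{EB}\\
\langle\lambda,u\rangle&\le(\kappa+\varepsilon\|\lambda\|)\,\|u\|.\label{slow}
\end{align}
\end{itemize}
\end{proposition}
\pf Fix an open ball $B\subset X$ and $\varepsilon>0$; countably many such choices suffice. Call a stationary point bad if (a) fails, or if (b) fails for this $\varepsilon$. The set of $v$ having a bad stationary point in $B$ is definable. Suppose that it is not null. By (D2) and (D3), there are an open ball $\Omega$ and a definable $\mathcal{C}^2$ mapping $\chi:\Omega\to B$ such that $\chi(v)$ is bad for every $v\in\Omega$.

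After passing to a smaller ball, $\mathcal{J}\chi$ has constant rank $d$, and $\chi$ is a submersion onto an embedded $d$-dimensional $\mathcal{C}^2$ manifold $M\subseteq F$. This way of producing a manifold is taken from \cite{DIL16}. We denote the tangent space of $M$ at $p$ by $T_p$.

\smallskip\noindent\emph{Step 1: property (a).} Let $v\in\Omega$ and $p=\chi(v)$. Since $g(M)\subseteq K$, the first identity in (\ref{key}) gives $Q(p)\subseteq T_p^\perp$. The fiber $\chi^{-1}(p)$ is a manifold of dimension $\dim X-d$. The point $p$ is stationary for every element of this fiber, so
\[
\chi^{-1}(p)-\nabla f(p)\subseteq Q(p)\subseteq T_p^\perp.
\]
The first and last sets have the same dimension, so the first is open in the last. Thus $\operatorname{span}Q(p)=T_p^\perp$, and $\nabla f_v(p)+Q(p)$ is a neighborhood of the origin in $T_p^\perp$. Choose a simplex around the origin in this neighborhood, choose a vector $\mu$ for each vertex, and take convex combinations. This proves (a) at $p$.

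\smallskip\noindent\emph{Step 2: estimates normal to $M$.} Let $v\in\Omega$ and $p=\chi(v)$, and write $s:=\|x-p\|$. We claim that for some $\kappa>0$, every normal triple with $x-p\in T_p^\perp$ and $s+r_v\le1/\kappa$ satisfies
\begin{align}\label{slice}
s\le\kappa(1+\|\lambda\|)\|u\|\qquad\mbox{and}\qquad\langle\lambda,u\rangle\le(\kappa+\varepsilon\|\lambda\|)\|u\|.
\end{align}
If not, choose definably, for each $t\in(0,1)$, a triple that violates the claim with $\kappa=1/t$. Apply (a) with $w=\eta(x-p)/s$, or with $w=0$ if $s=0$. Since $\langle\mu,y-g(p)\rangle\le0$, we obtain
\begin{align}\label{sharp}
\eta s=\langle\nabla f_v(p),x-p\rangle+\langle\mu,\mathcal{J}g(p)(x-p)\rangle\le\langle\nabla f_v(p),x-p\rangle+\eta^{-1}\|u\|+Cs^2.
\end{align}
By (\ref{Pu2}) there are $q_1,q_2>0$ with $t\dot x=q_1(x-p)+o(1)s$ and $t\dot u=q_2u+o(1)\|u\|$. Also $\nabla g(x)\lambda\to-\nabla f_v(p)$. Hence (\ref{key}) gives
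\[
q_2\langle\lambda,u\rangle+o(1)\|\lambda\|\|u\|=-q_1\langle\nabla f_v(p),x-p\rangle+o(1)s.
\]
Combining this with (\ref{sharp}), we find for small $t$ that
\[
\tfrac12q_1\eta\,s+q_2\langle\lambda,u\rangle\le q_1\eta^{-1}\|u\|+o(1)\|\lambda\|\|u\|.
\]
This implies both inequalities in (\ref{slice}) with $\kappa=1/t$ when $t$ is small, a contradiction.

\smallskip\noindent\emph{Step 3: an estimate tangent to $M$.} We claim that for all $v\in\Omega$ outside a nowhere dense set, there is $\kappa>0$ such that, with $p=\chi(v)$,
\begin{align}\label{verdier}
|\langle\lambda,\mathcal{J}g(p)\xi\rangle|\le\kappa\,\|\lambda\|\,\|y-g(p)\|
\end{align}
for all unit vectors $\xi\in T_p$, all $y\in K$ with $\|y-g(p)\|\le1$, and all $\lambda\in\NK(y)$. This is a form of Verdier's condition \cite{V76}, and we include the short proof.

The set of $v$ where the claim fails is definable. Suppose that it contains an open ball. For $v$ in that ball and $t\in(0,1)$, choose definably $y$, a unit vector $\lambda$ and a unit vector $\xi$ that violate (\ref{verdier}) with $\kappa=1/t$. Apply (\ref{Pu1}) to $h(v,t):=y(v,t)-g(\chi(v))$, and fix $v$ in the resulting ball. Write $\xi=\mathcal{J}\chi(v)\zeta$ with $\|\zeta\|$ bounded independently of $t$. By (\ref{key}) we have $\langle\lambda,(\partial_vy)\zeta\rangle=0$, so
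\[
|\langle\lambda,\mathcal{J}g(p)\xi\rangle|=|\langle\lambda,(\partial_vh)\zeta\rangle|\le C\|y-g(p)\|.
\]
This is a contradiction for small $t$.

\smallskip\noindent\emph{Step 4: property (b).} Shrink $\Omega$ so that Step 3 applies at all its points. The claims of Steps 2 and 3 remain true when $\kappa$ is increased. By (D2) and (D3), we can choose $\kappa$ continuously in $v$ on a ball. After shrinking $\Omega$ again, one constant $\kappa$ therefore works in both steps for all $v\in\Omega$.

Fix $v\in\Omega$ and put $\bar x=\chi(v)$. Consider a normal triple for which $\|x-\bar x\|+r_v$ is small. Let $p$ be a nearest point of $M$ to $x$ and let $s=\|x-p\|$. Then $x-p\in T_p^\perp$ and $\|p-\bar x\|\le2\|x-\bar x\|$. As $\chi$ is a submersion, $p=\chi(v')$ for some $v'\in\Omega$ with $\|v'-v\|\le C\|p-\bar x\|$. Since $r_{v'}\le r_v+\|v'-v\|$, Step 2 applies at $v'$. So (\ref{slice}) holds, which proves (\ref{slow}).

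For a unit vector $\xi\in T_p$, (\ref{verdier}) and (\ref{slice}) give
\begin{align}\label{tang}
|\langle\nabla f_v(p),\xi\rangle|&\le\|\nabla_xL_v(p,\lambda)\|+|\langle\lambda,\mathcal{J}g(p)\xi\rangle|\nonumber\\
&\le r_v+C(1+\|\lambda\|)s+\kappa\|\lambda\|(Cs+\|u\|)\le C(1+\|\lambda\|)^2r_v.
\end{align}
If $d=0$, then $p=\bar x$. If $d>0$, let $\psi$ be a local $\mathcal{C}^2$ parametrization of $M$ with $\psi(0)=\bar x$, and put $\omega=\psi^{-1}\circ\chi$. By Step 1, $\nabla(f_{v'}\circ\psi)(\omega(v'))=0$ for all $v'$ near $v$. Differentiation at $v'=v$ yields
\[
\nabla^2(f_v\circ\psi)(0)\,\mathcal{J}\omega(v)=\nabla\psi(0).
\]
The right-hand side maps onto $\R^d$, so this Hessian is nonsingular. It follows that
\[
\|p-\bar x\|\le C\,\|\nabla(f_v\circ\psi)(\psi^{-1}(p))\|\le C(1+\|\lambda\|)^2r_v,
\]
where the last step uses (\ref{tang}). Adding the bound on $s$ from (\ref{slice}) proves (\ref{EB}), after $\kappa$ is increased. Thus $\chi(v)$ is not bad, a contradiction. \eop

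For cone reducible sets, property (a) also gives an error bound for bounded multipliers. The argument is the familiar one by which a relative interior condition implies linear regularity; compare \cite[Section 5]{WD}.

\begin{proposition}\label{dual}
Let $\bar x$ be a stationary point with properties (a) and (b) of Proposition \ref{generic}, and let $K$ be $\mathcal{C}^2$-cone reducible at $\bar y:=g(\bar x)$. For every $R>0$ there is $C>0$ such that
\[
\dist(\lambda,\Lambda_v(\bar x))\le C\,r_v(x,y,\lambda)
\]
for all normal triples with $\|\lambda\|\le R$ and $\|x-\bar x\|+r_v\le1/C$.
\end{proposition}
\pf By (\ref{EB}), $\|x-\bar x\|+\|y-\bar y\|\le Cr_v$. Since $\mathcal{J}\Theta(y)$ is onto for $y$ near $\bar y$, we have $\NK(y)=\nabla\Theta(y)\mathcal{N}_{K_0}(\Theta(y))$. Hence $\lambda=\nabla\Theta(y)\nu$ with $\|\nu\|\le CR$ and $\nu\in\mathcal{N}_{K_0}(\Theta(y))\subseteq\mathcal{N}_{K_0}(0)$. The vector $\lambda':=\nabla\Theta(\bar y)\nu$ therefore lies in $\NK(\bar y)$, and $\|\lambda'-\lambda\|\le Cr_v$.

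Put $a:=\nabla_xL_v(\bar x,\lambda')$. Then $\|a\|\le Cr_v$, and $a\in\operatorname{span}Q(\bar x)$ because $\bar x$ is stationary. If $a=0$ we are done. Otherwise take $\mu$ from (a) for $w=-\eta a/\|a\|$. The convex combination $(\eta\lambda'+\|a\|\mu)/(\eta+\|a\|)$ belongs to $\Lambda_v(\bar x)$ and lies within $C\|a\|$ of $\lambda'$. \eop

\section{Global convergence analysis for PALM}

We analyze the following method. Its penalty rule is the usual residual test; compare \cite{B82,KS19}.

\medskip\noindent\textbf{Algorithm 4.1 (PALM).} Choose any $(x^0,\lambda^0)\in X\times H$, $c_0>0$, $\theta\ge0$, $\gamma>1$ and $\tau\in(0,1)$. Put $r_0:=1$ and $k:=0$.
\begin{enumerate}
\item With $\varphi_k$ from (\ref{sub}), find $x^{k+1}$ such that
\begin{align}\label{inexact}
\varphi_k(x^{k+1})\le\varphi_k(x^k)\qquad\mbox{and}\qquad\|\nabla\varphi_k(x^{k+1})\|\le\epsilon_k:=\min\{1,r_k\}/c_k.
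\end{align}
\item Compute $y^{k+1}$, $u^{k+1}$ and $\lambda^{k+1}$ from (\ref{update}), and put $r_{k+1}:=r_v(x^{k+1},y^{k+1},\lambda^{k+1})$. If $r_{k+1}=0$, stop.
\item If $r_{k+1}\le\tau r_k$, put $c_{k+1}:=c_k$. Otherwise put $c_{k+1}:=\gamma c_k$. Increase $k$ by one and go to Step 1.
\end{enumerate}

If the method stops, it has found a KKT pair. We therefore consider infinite runs. For $k\ge1$, $(x^k,y^k,\lambda^k)$ is a normal triple. We abbreviate
\[
\ell_k:=\|\lambda^k\|,\qquad\Delta_k:=\|\lambda^{k+1}-\lambda^k\|=c_k\|u^{k+1}\|,\qquad d_k:=\theta\|x^{k+1}-x^k\|+\Delta_k.
\]
Three elementary relations will be used. First, $\nabla\varphi_k(x^{k+1})=\nabla_xL_v(x^{k+1},\lambda^{k+1})+\theta c_k^{-1}(x^{k+1}-x^k)$, so
\begin{align}\label{R1}
|c_kr_{k+1}-d_k|\le\min\{1,r_k\}.
\end{align}
Second, for every $\mu\in H$,
\begin{align}\label{R2}
\|\lambda^{k+1}-\mu\|^2-\|\lambda^k-\mu\|^2=2c_k\langle\lambda^{k+1}-\mu,u^{k+1}\rangle-\Delta_k^2.
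\end{align}
Third, at $x^{k+1}$ the minimum in (\ref{AL}) is attained by $y^{k+1}$, while at $x^k$ we may test it with $y^k$. The descent condition in (\ref{inexact}) thus gives, for $k\ge1$,
\begin{align}\label{R3}
f_v(x^{k+1})\le f_v(x^k)+\ell_k\big(\|u^k\|+\|u^{k+1}\|\big)+\frac{c_k}2\|u^k\|^2.
\end{align}

Finally, if $\{c_k\}$ is bounded, it is eventually constant and the test in Step 3 eventually always holds. As $\Delta_k\le c_kr_{k+1}$, there is then a vector $\bar\lambda$ such that
\begin{align}\label{bddcase}
r_{k+1}\le\tau r_k\quad\mbox{and}\quad\|\lambda^k-\bar\lambda\|\le Cr_k\quad\mbox{for all large}\ k.
\end{align}
The work lies in the case $c_k\to\infty$. The next result turns a one-step bound on the multipliers into a comparison with $c_k$, although arbitrarily many steps may pass between two increases of $c_k$.

\begin{proposition}\label{race}
Suppose that $c_k\to\infty$, and let $\beta>0$. Fix $\hat x\in X$ and put $e_k:=(\ell_k^2+\theta\|x^k-\hat x\|^2)^{1/2}$.
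\begin{itemize}
\item[(a)] There are $\varepsilon_0,C_0>0$, depending only on $\beta,\theta,\gamma,\tau$, with the following property. If $b>0$ and $e_{k+1}\le(1+\varepsilon_0)e_k+bc_k^\beta$ for all large $k$, then $\limsup_ke_k/c_k^\beta\le C_0b$.
\item[(b)] Suppose that $\{x^k\}$ is bounded and that, for every $\varepsilon>0$, we have $\ell_{k+1}\le(1+\varepsilon)\ell_k+\varepsilon c_k^\beta$ for all large $k$. Then $\ell_k=o(c_k^\beta)$.
\end{itemize}
\end{proposition}
\pf (a) There is a constant $C_\theta$, depending only on $\theta$, such that $e_{k+1}-e_k\le C_\theta d_k$ and $d_k\le C_\theta(e_k+e_{k+1})$. Let $k_j$ be the first index with $c_k=c_0\gamma^j$. Fix a large $j$ and write $c=c_{k_j}$. With $\varepsilon_0\in(0,1]$ to be chosen, put
\[
w_k:=e_k+b\varepsilon_0^{-1}c^\beta\qquad(k_j\le k\le k_{j+1}).
\]
We may assume that $c\ge1$ and $w_{k_j}\ge1$. The hypothesis says that
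\begin{align}\label{mult}
w_{k+1}\le(1+\varepsilon_0)w_k\qquad(k_j\le k<k_{j+1}).
\end{align}
Together with (\ref{R1}), it gives $cr_{k_j+1}\le(1+3C_\theta)w_{k_j}$.

The test in Step 3 holds at the iterations $k_j,\dots,k_{j+1}-2$. Hence, for $k=k_j+i\le k_{j+1}-2$ with $i\ge1$, we have $r_{k+1}\le r_k\le\tau^{i-1}r_{k_j+1}$. By (\ref{R1}),
\begin{align}\label{add}
w_{k+1}-w_k\le C_\theta(cr_{k+1}+r_k)\le C_1\tau^iw_{k_j},
\end{align}
where $C_1$ depends only on $\theta$ and $\tau$. Use (\ref{mult}) for the first $m\ge1$ iterations of the block and for the last one, and use (\ref{add}) for the others. This gives
\[
\max_{k_j\le k\le k_{j+1}}w_k\le(1+\varepsilon_0)\Big((1+\varepsilon_0)^m+\frac{C_1\tau^m}{1-\tau}\Big)w_{k_j}.
\]
Choose $m$ large and then $\varepsilon_0$ small, so that the factor on the right is at most $\gamma^{\beta/2}$. With $\omega_j:=e_{k_j}/c_{k_j}^\beta$, we obtain
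\[
\omega_{j+1}\le\gamma^{-\beta/2}(\omega_j+b/\varepsilon_0),\qquad e_k/c_k^\beta\le\gamma^{\beta/2}(\omega_j+b/\varepsilon_0)\quad(k_j\le k<k_{j+1}).
\]
These two inequalities prove (a).

(b) Here $\ell_k\le e_k\le\ell_k+C$, and $c_k^\beta\to\infty$. So the hypothesis of (a) holds for every $b>0$. \eop

Our theorem concerns runs for which
\begin{align}\label{run}
\{x^k\}\ \mbox{is bounded}\qquad\mbox{and}\qquad\dist(g(x^k),K)\to0.
\end{align}
Some such condition is needed, because a descent method can be trapped near a local minimizer of the infeasibility. The next result gives two ways to ensure it. The device in part (a) comes from Lu and Zhang \cite{LZ12}. It is implemented by starting the inner solver at whichever of $x^k$ and $\hat x$ has the smaller value of $\varphi_k$.

\begin{proposition}\label{feas}
Let $v\in X$ and $\hat x\in F$. Then (\ref{run}) holds in each of the following cases:
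\begin{itemize}
\item[(a)] $\liminf_{\|x\|\to\infty}f(x)/\|x\|^2>0$, and $\varphi_k(x^{k+1})\le\varphi_k(\hat x)$ for all $k$;
\item[(b)] $g$ is affine and $\{x^k\}$ is bounded.
\end{itemize}
\end{proposition}
\pf Note that $\dist(g(x^k),K)\le\|u^k\|$. If $\{c_k\}$ is bounded, then by (\ref{bddcase}) we have $u^k\to0$, and the error terms in (\ref{R3}) are summable. So $\{f_v(x^k)\}$ is bounded above, and (\ref{run}) holds in both cases. Now let $c_k\to\infty$.

(a) For some $\alpha>0$ we have $f_v(x)\ge\alpha\|x-\hat x\|^2-C$ for all $x$. By (\ref{AL}),
\[
2c_kf_v(x^{k+1})+\ell_{k+1}^2-\ell_k^2\le2c_k\varphi_k(x^{k+1})\le2c_k\varphi_k(\hat x)\le2c_kf_v(\hat x)+\theta\|x^k-\hat x\|^2.
\]
Once $\alpha c_k\ge\theta$, this yields
\begin{align}\label{coer}
e_{k+1}^2+\alpha c_k\|x^{k+1}-\hat x\|^2\le e_k^2+Cc_k.
\end{align}
Proposition \ref{race}(a) with $\beta=1/2$ gives $e_k^2=O(c_k)$. Then (\ref{coer}) bounds $\{x^k\}$, and $\|u^{k+1}\|\le(e_k+e_{k+1})/c_k\to0$.

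(b) Since $\langle\lambda^k,g(\hat x)-y^k\rangle\le0$, we have $\langle\lambda^k,u^k\rangle\le\langle\nabla g(x^k)\lambda^k,x^k-\hat x\rangle$. The right-hand side is bounded by (\ref{inexact}). So (\ref{R2}) gives $\ell_{k+1}^2\le\ell_k^2+Cc_k$. Proposition \ref{race}(b) with $\beta=1$ shows that $\ell_k=o(c_k)$, and hence $u^k\to0$. \eop

We can now prove the main result.

\begin{theorem}[Convergence of PALM for generic objectives]\label{main}
Under Assumption \ref{A} there is a null set $Z\subset X$, depending only on $f$, $g$ and $K$, such that the following holds for every $v\notin Z$ and every infinite run of Algorithm 4.1 that satisfies (\ref{run}).
\begin{itemize}
\item[(a)] The sequence $\{x^k\}$ converges to a point $\bar x\in F$, and $r_k\to0$.
\item[(b)] If $\Lambda_v(\bar x)\ne\emptyset$, then $\{\lambda^k\}$ converges to some $\bar\lambda\in\Lambda_v(\bar x)$. If $\Lambda_v(\bar x)=\emptyset$, then $\|\lambda^k\|\to\infty$ and $c_k\to\infty$.
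\item[(c)] If $\Lambda_v(\bar x)\ne\emptyset$ and $K$ is $\mathcal{C}^2$-cone reducible at $g(\bar x)$, then $c_k$ is eventually constant, and for some $C>0$ and all large $k$,
\[
r_{k+1}\le\tau r_k,\qquad\|x^k-\bar x\|+\|\lambda^k-\bar\lambda\|\le Cr_k.
\]
\item[(d)] The set $\Lambda_v(\bar x)$ is non-empty if, for some $C>0$,
\begin{align}\label{MS}
\dist(x,F)\le C\dist(g(x),K)\quad\mbox{for all}\ x\ \mbox{near}\ \bar x.
\end{align}
\end{itemize}
\end{theorem}
\pf Let $Z$ be the set of $v$ for which the conclusion of Proposition \ref{finite} or of Proposition \ref{generic} fails. We use $c_k\le c_{k+1}\le\gamma c_k$ without comment.

\smallskip\noindent\emph{Step 1: primal convergence.} We first show that
\begin{align}\label{small}
r_k\to0,\qquad\ell_k\big(\|u^k\|+\|u^{k+1}\|\big)\to0,\qquad c_k\|u^k\|^2\to0.
\end{align}
If $\{c_k\}$ is bounded, this follows from (\ref{bddcase}). Let $c_k\to\infty$. By (\ref{update}) and (\ref{run}),
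\[
\ell_{k+1}=c_k\dist\big(g(x^{k+1})+c_k^{-1}\lambda^k,K\big)\le\ell_k+o(c_k).
\]
Proposition \ref{race}(b) with $\beta=1$ gives $\ell_k=o(c_k)$, so $r_k\to0$ by (\ref{R1}). Proposition \ref{weak} now applies to the iterates. Together with (\ref{R2}) for $\mu=0$, it shows that for each $\varepsilon>0$ and all large $k$,
\[
\ell_{k+1}^2-\ell_k^2\le2\varepsilon c_k+2\varepsilon\ell_{k+1}\Delta_k-\Delta_k^2\le2\varepsilon c_k+\varepsilon^2\ell_{k+1}^2.
\]
Proposition \ref{race}(b) with $\beta=1/2$ gives $\ell_k=o(c_k^{1/2})$. Hence $\|u^k\|=o(c_k^{-1/2})$, and (\ref{small}) follows.

By (\ref{small}), all cluster points of $\{x^k\}$ lie in $W_v$. By Proposition \ref{finite} they are finite in number and have distinct values of $f_v$. Let $p^k$ be a cluster point nearest to $x^k$, so that $x^k-p^k\to0$. From (\ref{R3}) and (\ref{small}) we get $f_v(p^{k+1})\le f_v(p^k)+o(1)$. Only finitely many values occur, so $\{f_v(p^k)\}$ is eventually non-increasing and hence eventually constant. Then $\{p^k\}$ is eventually constant, which proves (a).

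Every cluster point of $\{\lambda^k\}$ lies in $\Lambda_v(\bar x)$, because $r_k\to0$ and $\NK$ has a closed graph. In view of (\ref{bddcase}), this proves the second assertion of (b). It also proves the first assertion when $\{c_k\}$ is bounded.

\smallskip\noindent\emph{Step 2: slow growth of the multipliers.} In Steps 2 and 3 we assume that $\Lambda_v(\bar x)\ne\emptyset$ and $c_k\to\infty$. By (\ref{slow}), for every $\varepsilon\in(0,1)$ there is $\kappa$ such that
\begin{align}\label{slowk}
\langle\lambda^k,u^k\rangle\le(\kappa+\varepsilon\ell_k)\|u^k\|\quad\mbox{for all large}\ k.
\end{align}
Inserting this into (\ref{R2}) with $\mu=0$ gives
\[
\ell_{k+1}^2-\ell_k^2\le2(\kappa+\varepsilon\ell_{k+1})\Delta_k-\Delta_k^2\le(\kappa+\varepsilon\ell_{k+1})^2.
\]
Therefore $(1-\varepsilon)\ell_{k+1}\le\ell_k+\kappa$, and Proposition \ref{race}(b) applies with every $\beta>0$. In particular,
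\begin{align}\label{nine}
A_k:=1+\ell_k=o(c_k^{1/9}).
\end{align}

\smallskip\noindent\emph{Step 3: dual convergence.} By (\ref{EB}), $\|x^k-\bar x\|\le CA_k^2r_k$ for large $k$. So (\ref{R1}) gives $c_kr_{k+1}\le CA_k^2r_k+CA_{k+1}^2r_{k+1}+\Delta_k$. By (\ref{nine}) the middle term can be absorbed, and for large $k$
\begin{align}\label{step}
c_kr_{k+1}\le CA_k^2r_k+2\Delta_k.
\end{align}
Fix $R>0$, and let $\mu\in\Lambda_v(\bar x)$ with $\|\mu\|\le R$. Monotonicity of $\NK$ gives $\langle\lambda^k-\mu,y^k-g(\bar x)\rangle\ge0$. Expanding $L_v(\cdot,\lambda^k)$ at $x^k$ and $L_v(\cdot,\mu)$ at $\bar x$, we obtain
\begin{align*}
\langle\lambda^k-\mu,u^k\rangle&\le\langle\lambda^k-\mu,g(x^k)-g(\bar x)\rangle\\
&=\big[L_v(x^k,\lambda^k)-L_v(\bar x,\lambda^k)\big]-\big[L_v(x^k,\mu)-L_v(\bar x,\mu)\big]\\
&\le r_k\|x^k-\bar x\|+CA_k\|x^k-\bar x\|^2\le CA_k^5r_k^2,
\end{align*}
where $C$ depends on $R$ but not on $\mu$ or $k$. With (\ref{step}), this yields
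\[
2c_k\langle\lambda^{k+1}-\mu,u^{k+1}\rangle+r_{k+1}^2\le Cc_kA_{k+1}^5r_{k+1}^2\le C\,\frac{A_{k+1}^5A_k^4}{c_k}\,(r_k^2+\Delta_k^2).
\]
The fraction tends to zero by (\ref{nine}). Hence, by (\ref{R2}), there is an index $k_R$ such that
\begin{align}\label{fejer}
\|\lambda^{k+1}-\mu\|^2+r_{k+1}^2+\tfrac12\Delta_k^2\le\|\lambda^k-\mu\|^2+\tfrac12r_k^2
\end{align}
for all $k\ge k_R$ and all $\mu\in\Lambda_v(\bar x)$ with $\|\mu\|\le R$.

We finish by the usual Fej\'er argument; see \cite{ELP25} for its use in non-monotone problems. For each $\mu\in\Lambda_v(\bar x)$, the sequence $\|\lambda^k-\mu\|^2+r_k^2$ is eventually non-increasing. So $\{\lambda^k\}$ is bounded and has a cluster point $\bar\lambda\in\Lambda_v(\bar x)$. Taking $\mu=\bar\lambda$ shows that $\lambda^k\to\bar\lambda$. This completes the proof of (b).

\smallskip\noindent\emph{Step 4: boundedness of the penalty parameter.} Assume the hypotheses of (c), and suppose that $c_k\to\infty$. The sequence $\{\lambda^k\}$ is bounded, and so are its projections $\mu^k$ onto $\Lambda_v(\bar x)$. Proposition \ref{dual} gives $\|\lambda^k-\mu^k\|\le Cr_k$. Using $\mu=\mu^k$ in (\ref{fejer}), we get $\Delta_k\le Cr_k$. Then (\ref{step}) yields
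\begin{align}\label{super}
r_{k+1}\le\frac{C}{c_k}\,r_k\quad\mbox{for all large}\ k.
\end{align}
So the test in Step 3 of the algorithm eventually always holds, contrary to $c_k\to\infty$. Thus $\{c_k\}$ is bounded, and (c) follows from (\ref{bddcase}) and (\ref{EB}).

\smallskip\noindent\emph{Step 5: existence of a multiplier under (\ref{MS}).} By (b) we may assume that $c_k\to\infty$. Put $h^k:=\nabla g(x^k)\lambda^k$, so that $h^k\to-\nabla f_v(\bar x)$. For $z$ in a bounded subset of $F$, the inequality $\langle\lambda^k,g(z)-y^k\rangle\le0$ gives
\begin{align}\label{prox}
\langle h^k,z-x^k\rangle+\langle\lambda^k,u^k\rangle\le C\ell_k\|z-x^k\|^2.
\end{align}
By (\ref{MS}), $\dist(x^k,F)\le C\|u^k\|$. Taking for $z$ a nearest point of $F$ to $x^k$, we get $\langle\lambda^k,u^k\rangle\le C(1+\ell_k\|u^k\|)\|u^k\|$. So (\ref{slowk}) holds, and (\ref{nine}) follows from it as in Step 2. With $t_k:=c_k^{-1/2}$, we then have $A_kt_k\to0$ and $A_k\|u^k\|=o(t_k)$.

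Let $z^k$ be a nearest point of $F$ to $x^k+t_kh^k$. Then $\|x^k+t_kh^k-z^k\|\le t_k\|h^k\|+o(t_k)$. Squaring and using (\ref{prox}), we find
\[
\|z^k-x^k\|^2\le2t_k\langle h^k,z^k-x^k\rangle+o(t_k^2)\le o(1)\|z^k-x^k\|^2+o(t_k^2).
\]
So $z^k-x^k=o(t_k)$. The vectors $h^k+(x^k-z^k)/t_k$ are proximal normals to $F$ at $z^k$, and they converge to $-\nabla f_v(\bar x)$. This vector therefore lies in the limiting normal cone to $F$ at $\bar x$. Under (\ref{MS}), that cone is contained in $\nabla g(\bar x)\NK(g(\bar x))$ by \cite[Theorem 4.1]{HJO02}. This proves (d). \eop

The theorem has two immediate consequences. The first needs no assumption on how the run behaves. The second bounds the work spent on the subproblems.

\begin{corollary}
Let Assumption \ref{A} hold, let $K$ be $\mathcal{C}^2$-cone reducible at every point, and let $v\notin Z$.
\begin{itemize}
\item[(a)] Suppose that (\ref{MS}) holds at every feasible point and that the hypotheses of Proposition \ref{feas}(a) hold. Then, from any $(x^0,\lambda^0,c_0)$, Algorithm 4.1 either stops at a KKT pair or converges R-linearly to one, and it increases the penalty parameter only finitely often.
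\item[(b)] Consider an infinite run that satisfies (\ref{run}) and has $\Lambda_v(\bar x)\ne\emptyset$. Suppose that the inner solver starts at a point where $\varphi_k\le\varphi_k(x^k)$ and stops as soon as $\|\nabla\varphi_k\|\le\epsilon_k$. Suppose also that each of its steps from a point $x$ lowers $\varphi_k$ by at least $\omega\|\nabla\varphi_k(x)\|^2$, with $\omega>0$ independent of $k$. Then the number of inner steps per iteration is bounded. Hence $r_k\le\delta$ is reached in $O(\log(1/\delta))$ inner steps in total as $\delta\downarrow0$, with a constant that depends on the run.
\end{itemize}
\end{corollary}
\pf Part (a) combines Proposition \ref{feas}(a) with Theorem \ref{main}. For (b), let $k$ be large, so that $c_k=c$ is constant and $\epsilon_k=r_k/c$. The gradients $\nabla\varphi_k$ have a common Lipschitz constant near $\bar x$, and $\|x^{k+1}-x^k\|\le Cr_k$. Therefore
\[
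\varphi_k(x^k)-\varphi_k(x^{k+1})\le\epsilon_k\|x^{k+1}-x^k\|+C\|x^{k+1}-x^k\|^2\le Cr_k^2.
\]
Each inner step lowers $\varphi_k$ by at least $\omega r_k^2/c^2$, which gives the bound. \eop

\begin{remark}
If $f$, $g$ and $K$ are semi-algebraic, then $Z$ is semi-algebraic and null, so it lies in a proper algebraic subset of $X$. Also, only the last two sentences of Step 4 use that $c_k$ is kept when the test holds. If one takes $c_{k+1}=\gamma c_k$ at every iteration, then (a), (b) and (d) of Theorem \ref{main} remain true. Under the hypotheses of (c), the residual then converges Q-superlinearly by (\ref{super}).
\end{remark}

We close with three examples. The first shows that both alternatives occur on sets of positive measure, for constraints that violate (\ref{MS}).

\begin{example}\rm
Let $X=\R^2$ and $f(x)=\frac12\|x\|^2$, with the constraints $x_1\ge0$, $x_2=0$ and $x_2-x_1^2=0$. Then $F=\{0\}$, and even Guignard's constraint qualification fails. The set $\Lambda_v(0)$ is a line if $v_1\le0$ and is empty if $v_1>0$. Run the method as in Proposition \ref{feas}(a) with $\hat x=0$. For almost every $v$ with $v_1<0$, it stops or converges linearly with a bounded penalty parameter. For $v_1>0$, both $\|\lambda^k\|$ and $c_k$ tend to infinity.
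\end{example}

The second shows that the null set cannot be removed, even if the hypotheses of \cite{ZZ} hold at every KKT pair and the subproblems are solved globally.

\begin{example}\rm
Let $X=H=\R$, $K=\{0\}$, $g(x)=x^2-1$, $f(x)=2xg(x)$, $v=0$ and $\theta\in[0,1]$. The KKT pairs are $\pm(1,-2)$. At both, the constraint is nondegenerate and SOSC holds. We have
\[
2c_k\varphi_k(x)=\big(c_kg(x)+2x+\lambda^k\big)^2+\big[\theta(x-x^k)^2-(2x+\lambda^k)^2\big].
\]
Let $(x^k,\lambda^k)$ be bounded and $c_k$ large. The global minimizers then lie within $O(1/c_k)$ of $\{-1,1\}$, and the first term vanishes within $O(1/c_k)$ of each of these two points. If $(x^k,\lambda^k)$ is near $\pm(1,-2)$, the bracket is close to $0$ at $x=\pm1$ and close to $4\theta-16<0$ at $x=\mp1$. So $x^{k+1}=\mp1+O(1/c_k)$, and stationarity gives $\lambda^{k+1}=\pm2+O(1/c_k)$.

For large $c_0$, a run started near one KKT pair therefore alternates forever between the two. By (\ref{bddcase}), $c_k\to\infty$. Hence (\ref{run}) holds, but $\{x^k\}$ does not converge.
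\end{example}

The third shows that part (c) of the theorem can fail for an open set of $v$ without cone reducibility.

\begin{example}\rm
Let $X=\R$, $K=\{y\in\R^2\mid y_1\ge|y_2|^{4/3}\}$, $g(x)=(x,0)$, $f=0$ and $v<0$. Slater's condition holds, and the solution $0$ has the unique multiplier $(v,0)$. Take $\theta=0$ and $\lambda^0=(v,1)$, and solve the subproblems exactly. Then $\lambda^k_1=v$ for all $k$, and
\[
\lambda_2^{k+1}+c_k\Big(\frac{3\lambda_2^{k+1}}{4|v|}\Big)^3=\lambda_2^k,\qquad x^{k+1}=\Big(\frac{3\lambda_2^{k+1}}{4|v|}\Big)^4.
\]
Thus $\{\lambda_2^k\}$ is positive and decreasing, and (\ref{run}) holds. If $\{c_k\}$ were bounded, then $\lambda_2^k\to0$ R-linearly by (\ref{bddcase}). But the recursion would give $\lambda_2^{k+1}/\lambda_2^k\to1$. So $c_k\to\infty$ for every $v<0$.
\end{example}

\section{Conclusion}

We have described the bounded and asymptotically feasible runs of PALM and of the classical ALM, without safeguards, for $\mathcal{C}^2$ subanalytic conic programs with fixed constraints and almost every linear perturbation of the objective. The primal sequence always converges, and the dual sequence converges exactly when the limit has a multiplier. For cone reducible sets this is also equivalent to boundedness of the penalty parameter and to linear convergence of the primal-dual sequence.

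The theorem does not bound the final penalty parameter or the length of the initial phase. The limit need not be a local minimizer, since the subproblems are solved only to approximate stationarity. We do not know whether subanalyticity can be removed.

\end{document}
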